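\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Cor}{Cor}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{P}{\longrightarrow}}

\title{On the Joint Asymptotics of Quantile and Dispersion Estimators:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this paper, we give a short proof of the theorem of Br\"autigam and Kratz on the joint asymptotic normality of functions of a sample quantile and of the sample variance or sample mean absolute deviation. It uses neither the Bahadur representation, nor a known expansion of the mean absolute deviation, nor empirical processes. The estimated mean is handled by one inequality between chord slopes of a convex function, and the sample quantile by reading off the joint distribution function. With no additional step, the proof covers absolute central sample moments of every real order $r\ge1$. We also discuss in which sense the correlations converge, and extend the method to the median absolute deviation.

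\bigskip
\noindent\emph{2010 AMS classification}: 60F05; 62H10; 62H20
\end{abstract}

\section{Introduction and Notation}

For an independent and identically distributed (iid) sample, the joint limit law of a sample quantile and the sample mean is classical; see \cite{Lin80}, \cite{Ferguson99}. Br\"autigam and Kratz \cite{BK19} replaced the mean by a measure of dispersion. Their main theorem \cite[Theorem~1]{BK19} gives the joint asymptotic normality of a function of the sample quantile and a function of either the sample variance or the sample mean absolute deviation (MAD). Special cases had appeared in \cite{DasGupta06} and \cite{Bos13}.

The proof in \cite{BK19} starts by writing each estimator as an iid average plus a negligible remainder, and the difficulty lies in these representations. For the quantile, it quotes Ghosh's version \cite{Ghosh71} of the Bahadur representation. For the MAD, it quotes an expansion that has been obtained by empirical process theory (\cite{Pollard89}, \cite[Example~19.25]{vdV98}), by direct arguments under extra smoothness \cite{Babu92}, and from first principles by Segers \cite{Segers14}. The variance is a separate case, and higher integer moments take two further auxiliary results. A second proof in \cite{BK19}, modelled on \cite{Ferguson99}, requires more smoothness. The later versions for dependent data, \cite{BK19b} and \cite{BK21}, also rest on such representations.

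Our proof is based on two observations. First, the function $a\mapsto\frac1n\sum_i|X_i-a|^r$ is convex. Its chord slope from the true mean to the sample mean is therefore trapped between two chord slopes with \emph{fixed} endpoints, and these obey the law of large numbers. This settles all measures of dispersion at once. Second, a joint limit law requires no representation of the sample quantile. The event that the quantile lies below a given level is already an event about an iid sum, and it can be intersected with any event about the other estimator. Both observations have classical antecedents, which we credit in Section~\ref{ssec:discussion}.

Section~\ref{sec:results} states the theorem and compares our method with the earlier ones. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. The complete proof of the theorem is Appendix~\ref{app:main}, which uses no other result of this paper. Appendix~\ref{app:ext} contains extensions.

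\subsection*{Notation}

Let $X_1,X_2,\dots$ be iid copies of a random variable (rv) $X$ with distribution function $F$ and, if it exists, mean $\mu$. We write $f(x)=F'(x)$ wherever this derivative exists. The sample mean, empirical distribution function and order statistics of $X_1,\dots,X_n$ are $\bar X_n$, $F_n$ and $X_{(1)}\le\dots\le X_{(n)}$. For a fixed $p\in(0,1)$ and a real $r\ge1$, set
\[
q=\inf\{x:F(x)\ge p\},\quad q_n=X_{(\lceil np\rceil)},\quad
m_r=\E|X-\mu|^r,\quad \hat m_{r,n}=\frac1n\sum_{i=1}^n|X_i-\bar X_n|^r .
\]
Thus $\hat m_{1,n}$ is the sample MAD and $\hat\sigma_n^2=\frac n{n-1}\hat m_{2,n}$ is the sample variance. Following \cite{BK19}, put
\[
\tau_k(\eta(X),p)=(1-p)\big(\E[\eta^k(X)\mid X>q]-\E[\eta^k(X)]\big),\qquad \tau_1(p)=\tau_1(X,p).
\]
When $F(q)=p$, this is simply
\begin{equation}\label{eq:tau}
\tau_k(\eta(X),p)=\Cov\big(\ind_{(X>q)},\eta^k(X)\big).
\end{equation}
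Finally, let
\[
c_r=\E\big[r|X-\mu|^{r-1}\sgn(\mu-X)\big],
\]
where the integrand is $0$ when $X=\mu$. The symbols $\dto$, $\pto$, $o_P$ and $O_P$ have their usual meaning, as $n\to\infty$.

\section{Asymptotic Joint Properties of the Estimators}\label{sec:results}

We label the conditions as in \cite{BK19}. The last three are imposed at single points only.
\begin{align*}
&(M_r)\quad \E|X|^{2r}<\infty, &&(C_0)\quad F\text{ is continuous},\\
&(C_1')\quad F\text{ is differentiable}, &&(P)\quad f\text{ is positive}.
\end{align*}

\subsection{Historical Estimation}

As in \cite{BK19}, historical estimation means that the quantile is estimated by the sample quantile $q_n$.

\begin{theorem}\label{th:main}
Let $r\ge1$ be real. Assume $(M_r)$, both $(C_1')$ and $(P)$ at $q$, and, if $r=1$, $(C_0)$ at $\mu$. Let $h_1,h_2$ be measurable real functions, differentiable at $q$ and $m_r$ respectively. Then
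\[
\sqrt n\begin{pmatrix}h_1(q_n)-h_1(q)\\ h_2(\hat m_{r,n})-h_2(m_r)\end{pmatrix}\dto\mathcal N(0,\Sigma),
\]
where
\begin{gather*}
\Sigma_{11}=h_1'(q)^2\,\frac{p(1-p)}{f(q)^2},\qquad
\Sigma_{22}=h_2'(m_r)^2\,\Var\big(|X-\mu|^r+c_rX\big),\\
\Sigma_{12}=\Sigma_{21}=h_1'(q)\,h_2'(m_r)\,\frac{\tau_r(|X-\mu|,p)+c_r\tau_1(p)}{f(q)} .
\end{gather*}
If $h_1'(q)h_2'(m_r)\ne0$, the asymptotic correlation is
\begin{equation}\label{eq:rho}
\rho:=\frac{\Sigma_{12}}{\sqrt{\Sigma_{11}\Sigma_{22}}}
=\sgn\big(h_1'(q)h_2'(m_r)\big)\,
\frac{\tau_r(|X-\mu|,p)+c_r\tau_1(p)}{\sqrt{p(1-p)\Var(|X-\mu|^r+c_rX)}} .
\end{equation}
For $r=2$, all this also holds with $\hat\sigma_n^2$ in place of $\hat m_{2,n}$.
\end{theorem}

Since $c_1=2F(\mu)-1$ and $c_2=0$, we have $c_r=(2-r)(2F(\mu)-1)$ for $r=1,2$. These two cases are thus \cite[Theorem~1]{BK19}, and the case of integer $r$ is \cite[Theorem~7]{BK19}. If $h_1'(q)h_2'(m_r)=0$, then $\Sigma_{12}=0$, and the asymptotic correlation is taken to be $0$, as in \cite{BK19}.

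In \cite{BK19}, the quantity $\rho$ is written $\lim_n\Cor(\cdot,\cdot)$, but it is computed, as here, from the limit law. For general $h_1,h_2$ this reading is forced, because the finite sample correlations need not exist (Section~\ref{sec:examples}). As a complement, we show that the literal reading is valid under a growth condition, which includes the identity functions.

\begin{proposition}\label{prop:cor}
In Theorem~\ref{th:main}, let $r\in\{1,2\}$, $h_1'(q)h_2'(m_r)\neq0$, and $|h_j(x)|\le C(1+|x|)$ for $j=1,2$, all $x$ and some constant $C$. Then $\Cor(h_1(q_n),h_2(\hat m_{r,n}))$ exists for large $n$ and tends to $\rho$. For $r=2$, the same holds with $\hat\sigma_n^2$.
\end{proposition}

\subsection{Discussion}\label{ssec:discussion}

\paragraph{Conditions on the underlying distribution -}
No assumption has been added to those of \cite{BK19}. For $r=1$, that paper asks for a positive density at $\mu$, of which we use only the consequence $\P(X=\mu)=0$. This cannot be dropped: with an atom at $\mu$, the limit law of the sample MAD is not Gaussian \cite{Segers14}. We do not need a density in a neighbourhood of $q$, and ties in the sample are allowed.

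\paragraph{Methods -}
The only probabilistic results used in the proof of Theorem~\ref{th:main} are the strong law of large numbers, the iid central limit theorem (CLT), Chebyshev's inequality, Slutsky's theorem and the Delta method. To the best of our knowledge, the simplest complete proof available so far combines \cite{BK19} with the elementary arguments of \cite{Segers14} and \cite{Ghosh71}. The following steps of that proof disappear.
\begin{itemize}
\item[-] \emph{The remainder analysis for the MAD.} Segers splits the sample according to whether an observation lies between $\mu$ and $\bar X_n$. He expands case by case on one part, bounds a remainder on the other, and then proves that the latter part contains $o(n)$ observations. The inequality \eqref{eq:sandwich} below replaces all of this.
\item[-] \emph{The distinction of cases in $r$.} The same inequality covers the variance and the higher moments. It thereby also replaces the binomial expansion, the separation of even and odd orders, and the weighted form of Segers' lemma in \cite[Lemma~8 and Proposition~9]{BK19}.
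\item[-] \emph{The Bahadur representation.} Ghosh's proof consists of a Chebyshev estimate for one increment of $F_n$ and of a lemma that converts two families of one-sided probability estimates into convergence in probability. We need only the former, which is \eqref{eq:delta} below. The representation is then a by-product (Appendix~\ref{app:ext}).
\end{itemize}
In contrast with proofs by empirical processes, or by the convex minimisation method of \cite{Hjort93}, no uniform convergence is needed.

The ingredients themselves are not new. The equivalence of $q_n\le x$ and $F_n(x)\ge p$ is the classical route to the univariate CLT for quantiles (\cite{Wretman78}, \cite[Section~2.3.3]{Serfling80}), and the estimate \eqref{eq:delta} is the one used in \cite{Ghosh71}. Trapping a slope between fixed chords is the usual way to prove that derivatives of convex functions converge (cf.\ \cite[Section~24]{Rockafellar70}). The last step in \cite{Segers14} applies a similar sandwich to $F_n$. For $r=1$, our chord slope is the average of $2F_n-1$ between $\mu$ and $\bar X_n$, a familiar identity. Our contribution is to show that these ingredients alone prove the whole theorem, for all $r\ge1$ at once.

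\section{Examples}\label{sec:examples}

Let $X$ be standard normal, with distribution function $\Phi$ and density $\phi$. By symmetry, $c_r=0$.

First take $h_1,h_2$ to be the identity and $p\ge1/2$. Then \eqref{eq:rho} becomes
\[
\rho=\frac{\phi(q)-(1-p)\sqrt{2/\pi}}{\sqrt{p(1-p)(1-2/\pi)}}\quad(r=1),\qquad\quad
\rho=\frac{q\,\phi(q)}{\sqrt{2p(1-p)}}\quad(r=2).
\]
For $p=0.95$, these are about $0.48$ and $0.55$, in agreement with \cite[Table~2]{BK19}. By Proposition~\ref{prop:cor}, they are also the limits of the finite sample correlations.

Next take $h_1(x)=\exp(e^x)$, which is smooth with positive derivative, so that Theorem~\ref{th:main} applies. For every $n$,
\[
\E[h_1(q_n)]\ge h_1(x)\,\P(X_{(1)}>x)=\exp(e^x)\,(1-\Phi(x))^n\longrightarrow\infty\qquad(x\to\infty).
\]
Hence the finite sample correlation exists for no $n$, and some restriction on the functions is needed in Proposition~\ref{prop:cor}.

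\section{Conclusion}\label{sec:conclusion}

The theorem of Br\"autigam and Kratz follows from the standard limit theorems for iid sums and two monotonicity properties, that of the chord slopes of a convex function and that of the empirical distribution function. Each allows an average evaluated at a random point to be replaced by averages evaluated at deterministic points. The resulting proof needs only the original assumptions and treats the MAD, the variance and all absolute central moments of real order $r\ge1$ together.

\newpage
\section*{APPENDIX}
\appendix

\section{Proofs of Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

Write $W_n=\sqrt n(\hat m_{r,n}-m_r)$ and $g(x)=|x-\mu|^r+c_rx$.

\medskip\noindent
{\sf Part 1 - Measure of Dispersion -}
Consider the chord slopes of the convex function $a\mapsto|x-a|^r$,
\[
s(x,a)=\frac{|x-a|^r-|x-\mu|^r}{a-\mu}\quad(a\neq\mu),\qquad s(x,\mu)=r|x-\mu|^{r-1}\sgn(\mu-x).
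\]
By convexity, $s(x,\cdot)$ is nondecreasing on $\R$. It is continuous at $\mu$ unless $r=1$ and $x=\mu$, a case that has probability zero. Each $s(X,a)$ is integrable by $(M_r)$. With $S_n(a)=\frac1n\sum_{i=1}^n s(X_i,a)$, we have the exact identity
\begin{equation}\label{eq:identity}
\hat m_{r,n}=\frac1n\sum_{i=1}^n|X_i-\mu|^r+S_n(\bar X_n)\,(\bar X_n-\mu).
\end{equation}
Fix $\varepsilon>0$. Almost surely, for all large $n$, we have $|\bar X_n-\mu|\le\varepsilon$ and therefore
\begin{equation}\label{eq:sandwich}
S_n(\mu-\varepsilon)\le S_n(\bar X_n)\le S_n(\mu+\varepsilon).
\end{equation}
The outer terms are iid averages, and converge almost surely to $\E[s(X,\mu\mp\varepsilon)]$. As $\varepsilon=1/j\downarrow0$, both limits tend to $\E[s(X,\mu)]=c_r$ by monotone convergence. Hence $S_n(\bar X_n)\to c_r$ almost surely. Since $\sqrt n(\bar X_n-\mu)=O_P(1)$, identity \eqref{eq:identity} gives
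\begin{equation}\label{eq:W}
W_n=\frac1{\sqrt n}\sum_{i=1}^n\big(g(X_i)-\E[g(X)]\big)+o_P(1).
\end{equation}

\medskip\noindent
{\sf Part 2 - Joint Distribution Function -}
As $F$ is continuous at $q$, we have $F(q)=p$. Put $Z_n=\sqrt n\,(p-F_n(q))/f(q)$. By \eqref{eq:W}, $(M_r)$ and the bivariate CLT, $(Z_n,W_n)\dto(Z,W)$, a centred normal vector with the covariance matrix of $\big(\ind_{(X>q)}/f(q),\,g(X)\big)$.

Fix $t\in\R$, and set $x_n=q+t/\sqrt n$ and $\Delta_n=\sqrt n\,(F_n(x_n)-F_n(q))$. Up to the sign of $t$, the rv $\sqrt n\,\Delta_n$ is binomial with parameters $n$ and $|F(x_n)-F(q)|$. So
\begin{equation}\label{eq:delta}
\E[\Delta_n]=\sqrt n\,(F(x_n)-F(q))\to tf(q),\qquad \Var(\Delta_n)\le|F(x_n)-F(q)|\to0,
\end{equation}
and $\Delta_n\pto tf(q)$ by Chebyshev's inequality. Now $q_n\le x_n$ means that at least $\lceil np\rceil$ observations are at most $x_n$. Thus
\begin{equation}\label{eq:switch}
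\sqrt n(q_n-q)\le t\iff F_n(x_n)\ge p\iff Z_n-\Delta_n/f(q)\le0 .
\end{equation}
The rv $Z$ has no atom, its variance being $p(1-p)/f(q)^2>0$. For every $w$ that is not an atom of $W$, Slutsky's theorem therefore yields
\[
\P\big(\sqrt n(q_n-q)\le t,\ W_n\le w\big)=\P\big(Z_n-\Delta_n/f(q)\le0,\ W_n\le w\big)\longrightarrow\P(Z\le t,\ W\le w).
\]
This proves that $\big(\sqrt n(q_n-q),W_n\big)\dto(Z,W)$.

\medskip\noindent
{\sf Part 3 - Delta Method -}
By the Delta method, the vector in the theorem converges in distribution to $\big(h_1'(q)Z,\,h_2'(m_r)W\big)$. Its covariance matrix is $\Sigma$, because \eqref{eq:tau} gives
\[
\Cov\big(\ind_{(X>q)},g(X)\big)=\tau_r(|X-\mu|,p)+c_r\tau_1(p).
\]
For $r=2$, replacing $\hat m_{2,n}$ by $\hat\sigma_n^2$ changes $W_n$ by $\sqrt n\,\hat m_{2,n}/(n-1)=o_P(1)$, which does not affect \eqref{eq:W}.

Formula \eqref{eq:rho} follows once we know that $\Var(g(X))>0$. Since $f(q)>0$, the support of $X$ is infinite, and in particular $0<F(\mu)<1$. But $g$ takes each value at most twice: it is strictly convex if $r>1$, and has the two nonzero slopes $2F(\mu)-2$ and $2F(\mu)$ if $r=1$. So $g(X)$ is not almost surely constant. \qed

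\subsection{Proof of Proposition~\ref{prop:cor}}

Differentiability and linear growth provide a constant $C'$ with $|h_1(x)-h_1(q)|\le C'|x-q|$ and $|h_2(x)-h_2(m_r)|\le C'|x-m_r|$ for all $x$. It thus suffices to show that $W_n^2$ and $n(q_n-q)^2$ are uniformly integrable from some index on. Indeed, all first and second moments of the vector in Theorem~\ref{th:main} then converge to those of its limit.

\medskip\noindent
{\sf Step 1: Measure of dispersion.}
Normalised centred iid sums with finite variance have uniformly integrable squares, since they converge in law to a limit with the same second moment. This applies to $\sqrt n(\bar X_n-\mu)$ and to $\tilde W_n=n^{-1/2}\sum_i(|X_i-\mu|^r-m_r)$. For $r=1$, we conclude from $|W_n-\tilde W_n|\le\sqrt n|\bar X_n-\mu|$. For $r=2$, the difference $\tilde W_n-W_n=\sqrt n(\bar X_n-\mu)^2$ tends to $0$ in $L^2$, as $\E(\bar X_n-\mu)^4=O(n^{-2})$. So does the correction $\sqrt n\,\hat m_{2,n}/(n-1)$ needed for $\hat\sigma_n^2$.

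\medskip\noindent
{\sf Step 2: Sample quantile.}
We use standard tail bounds. Let $\kappa=\min(p,1-p)$, $A=\E(X-q)^2$ and $K=\max(2,2^{1/\kappa}A)$. If $|q_n-q|>u$, then at least $\kappa n$ observations satisfy $|X_i-q|>u$. A union bound over subsets of the sample and Markov's inequality give
\[
\P(|q_n-q|>u)\le2^n(A/u^2)^{\kappa n}\le u^{-\kappa n}\qquad(u\ge K).
\]
Since $f(q)>0$ and $F$ is monotone, there is $b>0$ such that $|F(q\pm u)-p|\ge bu$ for $0<u\le K$. Hoeffding's inequality \cite{Hoeffding63} states that $\P\big(\pm(F_n(x)-F(x))\ge y\big)\le e^{-2ny^2}$ for $y>0$ and either sign. Hence
\[
\P(|q_n-q|>u)\le\P(F_n(q+u)<p)+\P(F_n(q-u)\ge p)\le2e^{-2nb^2u^2}\qquad(0<u\le K).
\]
Integrating against $4u^3\,du$, we obtain, for $\kappa n\ge5$,
\[
n^2\,\E(q_n-q)^4\le b^{-4}+4n^2K^{4-\kappa n}.
\]
The right side is bounded in $n$, which gives the uniform integrability. \qed

\section{Extensions of Theorem~\ref{th:main}}\label{app:ext}

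Part~2 of the proof applies unchanged to several quantiles, assuming $(C_1')$ and $(P)$ at each: one intersects the corresponding events \eqref{eq:switch} and uses the multivariate CLT. Moreover, taking $Z_n$ itself as the second coordinate gives a short proof of the following variant of Ghosh's lemma \cite{Ghosh71}.

\begin{lemma}\label{lem:ghosh}
Let $T_n,Y_n$ be rv's with $Y_n\dto Y$. Suppose that for each $t$ there are $e_n(t)=o_P(1)$ such that $\{T_n\le t\}=\{Y_n+e_n(t)\le t\}$ for large $n$. Then $T_n=Y_n+o_P(1)$.
\end{lemma}

\begin{proof}
By Slutsky's theorem, $\P(T_n\le t,\,Y_n\le w)\to\P(Y\le t,\,Y\le w)$ whenever $t,w$ are not atoms of $Y$. So $(T_n,Y_n)\dto(Y,Y)$, and $T_n-Y_n\pto0$.
\end{proof}

Replacing the rank $\lceil np\rceil$ by any $k_n=np+O(1)$ only adds a term $O(n^{-1/2})$ to the last inequality in \eqref{eq:switch}. Under $(C_1')$ and $(P)$ at $q$ alone, \eqref{eq:delta} and the lemma thus return the Bahadur representation,
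\begin{equation}\label{eq:bahadur}
\sqrt n\,(X_{(k_n)}-q)=\sqrt n\,(p-F_n(q))/f(q)+o_P(1).
\end{equation}

The same argument handles the median absolute deviation (MedianAD), whose asymptotics are studied in \cite{Falk97} and \cite{Mazumder09}. Let $\nu$ and $\xi$ be the quantiles of order $1/2$ of $X$ and of $|X-\nu|$. Let $\hat\nu_n$ and $\hat\xi_n$ be the sample medians of the $X_i$ and of the $R_i=|X_i-\hat\nu_n|$, each defined as the average of the order statistics of ranks $\lfloor\frac{n+1}2\rfloor$ and $\lfloor\frac{n+2}2\rfloor$.

\begin{theorem}\label{th:medianAD}
Assume $(C_1')$ at $q,\nu,\nu\pm\xi$, $(P)$ at $q$ and $\nu$, and $\beta:=f(\nu+\xi)+f(\nu-\xi)>0$. Put $\lambda=(f(\nu+\xi)-f(\nu-\xi))/f(\nu)$ and $F_\pm=F(\nu\pm\xi)$. Then $\sqrt n\,(q_n-q,\ \hat\xi_n-\xi)\dto\mathcal N(0,\Gamma)$, where
\begin{gather*}
\Gamma_{11}=\frac{p(1-p)}{f(q)^2},\qquad
\Gamma_{22}=\frac{1+\lambda^2-4\lambda(1-F_--F_+)}{4\beta^2},\\
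\Gamma_{12}=\Gamma_{21}=\frac{\frac{1-p}2-\max\big(0,F_+-\max(F_-,p)\big)-\frac\lambda2\min(p,1-p)}{\beta f(q)} .
\end{gather*}
\end{theorem}

After the Delta method, this is \cite[Theorem~2]{BK19}, without the assumption that $F$ is continuous in neighbourhoods of $\nu\pm\xi$. Our $\Gamma_{22}$ corresponds to the constant $\gamma$ computed in the proof of that theorem, which differs from the one printed in its statement.

\begin{proof}
Continuity at $\nu$ and $\nu\pm\xi$ gives $F(\nu)=F_+-F_-=1/2$, so $\xi>0$. By \eqref{eq:bahadur},
\[
V_n:=\sqrt n(\hat\nu_n-\nu)=\sqrt n\,(1/2-F_n(\nu))/f(\nu)+o_P(1).
\]
For $x=\nu\pm\xi$, the function $H_n(t)=\sqrt n\,(F_n(x+t/\sqrt n)-F_n(x))$ is nondecreasing, and $H_n(t)\pto tf(x)$ for each $t$, as in \eqref{eq:delta}. Consequently, for any $U_n=O_P(1)$,
\begin{equation}\label{eq:local}
H_n(U_n)=f(x)U_n+o_P(1)\quad\text{and}\quad H_n(U_n-)=f(x)U_n+o_P(1).
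\end{equation}
To see this, fix $L,\delta>0$. On the event $|U_n|\le L$, the point $U_n$ lies in one of finitely many intervals $(j\delta,(j+1)\delta]$. Both left sides in \eqref{eq:local} then lie between $H_n(j\delta)$ and $H_n((j+1)\delta)$, hence within $f(x)\delta+o_P(1)$ of $f(x)U_n$. Now let $\delta\to0$ and $L\to\infty$.

Let $k_n$ be either central rank and fix $t$. For large $n$, the event $\sqrt n(R_{(k_n)}-\xi)\le t$ is the event
\[
F_n\Big(\nu+\xi+\frac{V_n+t}{\sqrt n}\Big)-F_n\Big(\big(\nu-\xi+\frac{V_n-t}{\sqrt n}\big)-\Big)\ge\frac{k_n}n .
\]
By \eqref{eq:local}, it can be written as
\[
\sqrt n\,\big(F_n(\nu+\xi)-F_n(\nu-\xi)-\tfrac12\big)+\lambda f(\nu)V_n+\beta t+o_P(1)\ge0 .
\]
Substituting the expansion of $V_n$, this reads $Y_n+o_P(1)\le t$, where
\[
Y_n=\frac1{\sqrt n}\sum_{i=1}^n\chi(X_i),\qquad
\beta\chi(x)=\tfrac12-\ind_{(\nu-\xi<x\le\nu+\xi)}+\lambda\big(\ind_{(x\le\nu)}-\tfrac12\big).
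\]
The rv $\chi(X)$ is bounded and centred. Lemma~\ref{lem:ghosh}, applied to both ranks, gives $\sqrt n(\hat\xi_n-\xi)=Y_n+o_P(1)$. By \eqref{eq:bahadur} and the CLT, the joint limit is centred normal, with the covariance matrix of $(\ind_{(X>q)}/f(q),\chi(X))$. This matrix is $\Gamma$. Indeed, $I=\ind_{(\nu-\xi<X\le\nu+\xi)}$ and $J=\ind_{(X\le\nu)}$ both have variance $1/4$, and
\begin{gather*}
\Cov(I,J)=\tfrac12(1-F_--F_+),\qquad \Cov(\ind_{(X>q)},J)=-\tfrac12\min(p,1-p),\\
\Cov(\ind_{(X>q)},I)=\max\big(0,F_+-\max(F_-,p)\big)-\tfrac{1-p}2 . \qedhere
\end{gather*}
\end{proof}

\end{document}
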